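# Learning first-order definable concepts by first-order queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Grohe and Ritzert, hypotheses are formulas over a background structure, and an algorithm finds them. We ask when the algorithm can itself be a formula: one fixed query that, evaluated on the structure together with the training examples, returns a probably approximately correct hypothesis. We show that first-order logic learns its own concepts in this way on structures of degree $d$ from $d^{O(1)}$ examples, and that $\Omega(d)$ examples are needed. We also characterise the hereditary families of concept classes that have a first-order learner. They are those that exclude some class of VC dimension one.

## 1 Introduction

Grohe and Ritzert [17] proposed a declarative approach to machine learning. A model is a formula $\varphi(\bar x;\bar y)$ over a background structure $B$, with $k$ instance variables and $\ell$ parameter variables. Each parameter tuple $\bar v$ defines a concept $[\![\varphi(\bar x;\bar v)]\!]^B:U(B)^k\to\{0,1\}$. They proved that first-order concepts can be learned in polylogarithmic time on structures of polylogarithmic degree.

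In this approach the model is declarative, but the learner is a search procedure that stops at the first consistent hypothesis it meets. We study whether the learner can be declarative as well. Store the positive and negative examples of a training sequence $T$ in two $k$-ary relations $\mathrm{Pos}$ and $\mathrm{Neg}$, and write $(B,T)$ for the expanded structure. Every formula $\lambda(\bar x)$ of the expanded vocabulary then maps training sequences to hypotheses, by
$$H_T:=[\![\lambda(\bar x)]\!]^{(B,T)}.$$
*When is there a first-order formula $\lambda$ for which this map is a PAC learner?* In database terms, training and prediction would together be a single relational calculus query.

It is easy to express that a parameter tuple is consistent with $T$. The difficulty is to decide between the consistent tuples. Given a linear order on a finite structure we could take the least one, and given counting we could take a majority vote. First-order logic has neither, and the two obvious substitutes fail.

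**Example 1.1.** Let $B$ have $n$ elements, half of which lie in a unary relation $R$. Let $\varphi(x;y):=(R(x)\leftrightarrow x\ne y)$, and draw $o(n)$ examples uniformly. With high probability the target parameter is not among them, and then every unseen element is a consistent parameter. The query "some consistent concept contains $x$" accepts all unseen elements, and the query "every consistent concept contains $x$" rejects them all. Both have error close to $1/2$, although $B$ has degree $0$. ⌟

### 1.1 Our results

We say that $\lambda$ *learns* $\varphi$ on a class $\mathcal K$ of structures *with sample size* $t(\varepsilon,\delta)$ if the following holds for all $B\in\mathcal K$, all targets $[\![\varphi(\bar x;\bar v)]\!]^B$, all distributions $\mathcal D$ on $U(B)^k$ and all $\varepsilon,\delta\in(0,1/2)$. If $T$ consists of $t\ge t(\varepsilon,\delta)$ independent examples, then with probability at least $1-\delta$ the hypothesis $H_T$ has error at most $\varepsilon$. The formula $\lambda$ has no parameters and does not depend on $B$, $\varepsilon$, $\delta$ or $t$.

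Our first result concerns the setting of [17].

**Theorem 1.2.** *For every vocabulary and all $k,\ell,q$ there are a first-order formula $\lambda$ and a constant $c$ with the following properties for all $d\ge2$.*

1. *On structures of degree at most $d$, the formula $\lambda$ learns every first-order $\varphi(\bar x;\bar y)$ of quantifier rank at most $q$ with sample size $(d^c+4\ln(1/\delta))/\varepsilon$. Its hypotheses are consistent with the examples.*
2. *If such a structure has $n$ elements, then a representation of $H_T$ can be computed in time $(\log n+d+t)^{O(1)}$ and evaluated in time $(\log n+d)^{O(1)}$, using only local access.*

So polylogarithmic learning at polylogarithmic degree is achieved by a single query. There is a statistical price. An algorithm needs only $O(\log n)$ examples [17], whereas a formula needs polynomially many in $d$, even when $n\le d$. This remains true for monadic second-order logic (MSO).

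**Theorem 1.3.**

1. *Suppose that one MSO formula learns $E(x,y)$ on directed graphs of order at most $d$ with sample size $t_d(\varepsilon,\delta)$, for every $d$. Then $t_d(\varepsilon,\varepsilon)=\Omega(d)$ for some $\varepsilon>0$.*
2. *No MSO formula learns the model "$y$ lies on the arc from $x_1$ to $x_2$" on finite cyclic orders.*

The model in (2) has bounded VC dimension, so some other obstruction is at work. Our main results identify it. We write concept classes as 0-1 matrices, with a row for each concept and a column for each instance. The *size* of a matrix is its number of rows plus its number of columns.

**Theorem 1.4.** *Let $\varphi$ be a first-order formula, and let $M$ be a matrix of size $m$ and VC dimension at most one. On the class of all structures, finite or infinite, on which the matrix of $\varphi$ does not contain $M$, some first-order formula learns $\varphi$. Its expected error is at most $4m/(t+1)$, and its sample size is $O_m(\varepsilon^{-1}\log^2(1/\varepsilon\delta))$.*

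When the background structure is just the matrix, this condition is also necessary.

**Theorem 1.5.** *Let $\mathcal M$ be a class of finite matrices closed under isomorphisms and submatrices. The following are equivalent.*

1. *$\mathcal M$ has a first-order learner.*
2. *$\mathcal M$ has an MSO learner.*
3. *Some matrix of VC dimension at most one is not in $\mathcal M$.*

*Moreover, $\mathcal M$ has a learner in least fixed-point logic if and only if some matrix is not in $\mathcal M$, that is, if and only if $\mathcal M$ is PAC learnable at all.*

In particular there is a gap. Either some first-order formula has expected error $O(1/t)$ on $\mathcal M$, or every formula has worst-case expected error bounded away from zero for large $t$.

A *threshold matrix* is a square matrix whose entry $(i,j)$ is $1$ exactly if $i\le j$. Online learnability amounts to excluding a threshold matrix (see [12]), and threshold matrices have VC dimension at most one. Thus first-order learnability lies between online and PAC learnability. It also covers classes of bounded star number [19], which exclude an identity matrix with a zero row added.

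For graph classes, we recover two familiar dividing lines.

**Corollary 1.6.** *Let $\mathcal K$ be a class of finite graphs.*

1. *If $\mathcal K$ is closed under subgraphs, then every first-order formula has a first-order learner on $\mathcal K$ if and only if $\mathcal K$ is nowhere dense.*
2. *Every first-order formula has a first-order learner on every class of structures transducible from $\mathcal K$ if and only if $\mathcal K$ is monadically stable.*

### 1.2 Related Work

The framework goes back to Grohe and Turán [18]. The algorithms of [17] have been extended to counting logics and to wider classes of sparse structures [7, 8, 9]. These papers measure the running time of the learner. As far as we know, its definability has not been studied.

The closest work is that of Benedikt and Mansutti [6], who also store the sample in two relations. They determine when the *existence* of a consistent parameter tuple can be tested by a query that quantifies only over the sample. Our queries have to predict unseen labels. Chernikov and Simon [13] show that in NIP theories the labels of a finite sample are defined by a fixed formula with boundedly many parameters from the sample. There the parameters are chosen outside the logic, and this choice is the step we need to eliminate.

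We use several known ideas. The search tree in Section 4 follows the usual enumeration of minimal hitting sets (see [14]), and the sample bound there uses the stable compression argument of Bousquet, Hanneke, Moran and Zhivotovskiy [11]. The learner of Section 5 is a one-inclusion graph predictor in the sense of Haussler, Littlestone and Warmuth [20]. We orient the graph by peeling in parallel rounds, as in [4]; Daskalakis and Golowich [15] give a different local orientation based on random walks. Our statement on fixed-point logic follows quite directly from [20]. We also use Ben-David's description of classes of VC dimension one by trees [5].

The new point in Section 5 is that one excluded matrix of VC dimension one stops the peeling after boundedly many rounds. This yields first-order definability and also a high-confidence bound, which one-inclusion predictors do not have in general [1].

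## 2 Background from Logic and Learning

### 2.1 Structures and Matrices

Vocabularies are finite and relational. Degrees and distances refer to the Gaifman graph, and $N_r(\bar w)$ is the substructure induced on the elements at distance at most $r$ from $\bar w$. An algorithm with *local access* may test whether a tuple belongs to a relation and may list the neighbours of an element.

Matrices have at least one row and one column, and rows and columns may repeat. The *matrix of $\varphi$ on $B$* has rows $\bar v\in U(B)^\ell$, columns $\bar u\in U(B)^k$, and entries $[\![\varphi(\bar x;\bar v)]\!]^B(\bar u)$. A matrix *contains* $M$ if $M$ is obtained by deleting and reordering rows and columns. A set of columns is *shattered* if the rows show every 0-1 pattern on it, and the *VC dimension* is the largest size of a shattered set.

A matrix that shatters $m$ columns contains every matrix $M$ of size $m$: use one column for each column of $M$, and the others to keep the rows distinct. So excluding $M$ bounds the VC dimension by $m-1$.

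In Theorem 1.5, a matrix is a two-sorted structure with a relation $E(x,y)$ saying that row $y$ has a $1$ in column $x$. The model to be learned is $E(x,y)$, with instances ranging over columns and parameters over rows. Section 5 applies to this two-sorted setting without change.

### 2.2 Locality and Composition

The *$p$-type* of a structure with distinguished elements is the set of formulas of quantifier rank at most $p$ that it satisfies. For both first-order logic and MSO there are finitely many $p$-types, once the vocabulary and the number of distinguished elements are fixed. We use the *composition theorem* (see [21]): the $p$-type of a disjoint union, with the parts marked, is determined by the $p$-types of the parts. The same then holds for any structure defined from this union by quantifier-free formulas.

The following is a consequence of Gaifman's theorem [16]; compare [8, Fact 5].

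**Lemma 2.1.** *For every vocabulary and all $k,\ell,q$ there are $r,q^*$ such that the following holds in every structure. Let $\operatorname{ltp}(\bar w)$ be the first-order $q^*$-type of $(N_r(\bar w),\bar w)$. Then $(k+\ell)$-tuples with the same $\operatorname{ltp}$ satisfy the same formulas of quantifier rank at most $q$.*

### 2.3 PAC Learning

All distributions have countable support. The *error* of a hypothesis is the probability that it differs from the target on a random instance. A guarantee with parameters $\varepsilon,\delta$ implies expected error at most $\varepsilon+\delta$. Families of unbounded VC dimension have no PAC learner [10]. We also need the following bound.

**Lemma 2.2** ([10]). *Let $\mathcal A$ be a set family of VC dimension $h$, and draw $t\ge2$ independent points. With probability at least $1-\delta$, every set in $\mathcal A$ that contains none of them has measure $O((h\log t+\log(1/\delta))/t)$.*

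## 3 Lower Bounds

A chord cuts a circle into two sides, and its label says which side holds the target. A formula sees only the type of each side, and there are finitely many types. We give one side a random type, so that with constant probability the two sides look alike.

A *diagram* is a finite nonempty linear order together with a set $E$ of ordered pairs of distinct elements, called *chords*, and sets $\mathrm{Pos},\mathrm{Neg}\subseteq E$ of *labelled* chords. We require that

- no two chords share an endpoint;
- the intervals spanned by any two chords are nested or disjoint;
- $a>b$ for all $(a,b)\in\mathrm{Pos}$, and $a<b$ for all $(a,b)\in\mathrm{Neg}$.

A *chord structure* is obtained from a diagram by forgetting the labels and replacing the order by the cyclic order
$$\mathrm{Cyc}(x,y,z):\iff x<y<z\ \text{ or }\ y<z<x\ \text{ or }\ z<x<y.$$
Our model is $\psi(x_1,x_2;y):=\mathrm{Cyc}(x_1,y,x_2)$. If the least element $v$ is not an endpoint of a chord, then the concept with parameter $v$ accepts exactly those chords $(a,b)$ with $a>b$. It therefore agrees with the labels of the diagram.

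**Lemma 3.1.** *For every MSO formula $\lambda(x_1,x_2)$ there are $\gamma>0$ and $c$ with the following property. For every $t\ge c$ there are a chord structure of order at most $ct$, a target defined by $\psi$, and a distribution on the chords for which $\lambda$ has expected error at least $\gamma$ on $t$ examples.*

*Proof.* Let $p$ be the quantifier rank of $\lambda$. Choose diagrams $X_1,\dots,X_g$, one of each MSO $p$-type of diagrams. Choose $s$ larger than the number of labelled chords in each of them, and let $t\ge2s$.

We build a random chord structure $B$. Its linear order begins with the target parameter $v$, followed by two elements forming a spare chord $e_0$, followed by $t$ blocks. Block $i$ consists of an element $a_i$, a copy of $X_{\sigma_i}$, and an element $b_i$. It has a *test chord* $e_i$, which is either $(a_i,b_i)$ or $(b_i,a_i)$. The indices $\sigma_i$ and the directions of the test chords are uniform and independent. The order of $B$ is $O(t)$.

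A *slot* is a pair $(i,j)$ with $1\le i\le t$ and $0\le j\le s$. Map $(i,0)$ to $e_i$. Map $(i,1),\dots,(i,s)$, in a way depending only on $\sigma_i$, *onto* the set consisting of $e_0$ and the labelled chords of the copy of $X_{\sigma_i}$. Let $\mathcal D$ be the image of the uniform distribution on slots. We may draw the $t$ training slots and one test slot independently of $B$.

Consider the event that, for some $i$, the test slot is $(i,0)$ and the training slots in block $i$ are exactly $(i,1),\dots,(i,s)$, once each. Its probability is
$$\frac1{s+1}\cdot\frac{t(t-1)\cdots(t-s+1)}{(t(s+1))^s}\Big(1-\frac1t\Big)^{t-s}\ \ge\ \gamma_0:=\frac{1}{3(s+1)(2s+2)^s}.$$
Condition on slots for which this event holds, and on all blocks other than block $i$.

In $(B,T)$, the part $I$ strictly between $a_i$ and $b_i$ is a copy of $X_{\sigma_i}$, including its labels. Let $O$ consist of the elements after $b_i$ followed by the elements before $a_i$. No chord joins these two segments, so $O$ is a diagram too. It depends neither on $\sigma_i$ nor on the direction of $e_i$, since $e_0$ is labelled in every case. Hence $I$ and $O$ have the same $p$-type with probability $1/g$.

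For diagrams $X,Y$, let $[X,Y]$ be the cyclic arrangement $x_1,X,x_2,Y$ with an additional unlabelled chord $(x_1,x_2)$, whose endpoints are distinguished. Then $(B,T,e_i)$ is isomorphic to $[I,O]$ if $e_i=(a_i,b_i)$, and to $[O,I]$ otherwise. If $I$ and $O$ have the same $p$-type, then by the composition theorem $\lambda$ gives the same answer in both cases. The correct answers differ.

Thus $\lambda$ errs with probability at least $\gamma:=\gamma_0/(2g)$. Some outcome of $B$ attains this average. ∎

**Lemma 3.2.** *For every MSO formula $\lambda(x)$ there are $\gamma>0$ and $c$ such that, for every $t\ge c$, the expected error of $\lambda$ on $t$ examples is at least $\gamma$ for some target and distribution on some matrix of size at most $ct$ and VC dimension at most one.*

*Proof.* For a chord structure $B$, let $M_B$ be the matrix of $\psi$ restricted to the columns that are chords. Consider a chord with endpoints $a<b$. Depending on its direction, either its 1-rows form the open interval from $a$ to $b$, or its 0-rows form the closed interval. For two chords these intervals are nested or disjoint, so no two columns are shattered.

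Chords have distinct endpoints, so columns and sets of columns can be represented by first endpoints and sets of first endpoints. Hence $\lambda$ on $(M_B,T)$ translates into an MSO formula on $(B,T)$. Apply Lemma 3.1 to this formula. ∎

*Proof of Theorem 1.3.* For (1), take $\gamma,c$ from Lemma 3.2, and let $\varepsilon:=\gamma/3$ and $t:=\lfloor d/c\rfloor$. For large $d$, the lemma gives a matrix that, read as a directed graph, has order at most $d$. The expected error exceeds $2\varepsilon$, so $t_d(\varepsilon,\varepsilon)>t$.

For (2), a formula that learns $\psi$ on cyclic orders also learns it on chord structures, by ignoring $E$. This contradicts Lemma 3.1. ∎

## 4 Structures of Small Degree

In this section we fix a vocabulary and $k,\ell,q$, and we take $r$ and $\operatorname{ltp}$ from Lemma 2.1. Our learner takes the union of all hypotheses that use a minimal set of parameters.

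### 4.1 Minimal Explanations

For a set $Y$ of at most $\ell$ elements and instances $\bar u,\bar u'$, write $\bar u\sim_Y\bar u'$ if $\operatorname{ltp}(\bar u\bar w)=\operatorname{ltp}(\bar u'\bar w)$ for all tuples $\bar w$ over $Y$ of length $0,\dots,\ell$. This equivalence relation has $O(1)$ classes. If $Y\subseteq Y'$, then $\sim_{Y'}$ refines $\sim_Y$.

**Lemma 4.1.** *Let $Y\subseteq Y'$ with $|Y'|\le\ell$. If $\bar u\sim_Y\bar u'$ and $\bar u\not\sim_{Y'}\bar u'$, then some element of $Y'\setminus Y$ is within distance $2r+1$ of $Y$, $\bar u$ or $\bar u'$.*

*Proof.* Suppose not. Split a tuple $\bar w$ over $Y'$ into its part $\bar w_1$ in $Y$ and the rest $\bar w_2$. Then $N_r(\bar u\bar w)$ is the disjoint union of $N_r(\bar u\bar w_1)$ and $N_r(\bar w_2)$, and likewise for $\bar u'$. The composition theorem gives $\operatorname{ltp}(\bar u\bar w)=\operatorname{ltp}(\bar u'\bar w)$. So $\bar u\sim_{Y'}\bar u'$, a contradiction. ∎

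A *conflict* for $Y$ is a pair of a positive and a negative example that are $\sim_Y$-equivalent. An *explanation* of $T$ is a set of at most $\ell$ elements that has no conflict. Define
$$H_T(\bar u)=1:\iff \bar u\sim_Y\bar u'\ \text{ for some inclusion-minimal explanation $Y$ and some positive example $\bar u'$.}\tag{4.1}$$
There are finitely many local types, each definable by relativising quantifiers to the $r$-neighbourhood. Sets of at most $\ell$ elements can be quantified as tuples. So (4.1) is expressed by a first-order formula $\lambda$, which does not depend on the degree.

**Lemma 4.2.** *There is a bound $\kappa=d^{O(1)}$ such that, on structures of degree at most $d$, every $T$ has a subsequence $T_0$ of at most $\kappa$ examples with $H_{T'}=H_T$ whenever $T_0\subseteq T'\subseteq T$.*

*Proof.* We build a search tree whose nodes are sets of elements, with root $\emptyset$. A node that explains $T$ is a *successful leaf*. At any other node $Y$ we choose a conflict $\bar u,\bar u'$. If $|Y|<\ell$, the children of $Y$ are the sets $Y\cup\{v\}$ with $v\notin Y$ within distance $2r+1$ of $Y$, $\bar u$ or $\bar u'$. A node has at most $(2k+\ell)d^{2r+2}$ children, so the tree has $d^{O(1)}$ nodes.

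Let $T_0$ contain the chosen conflicts. For every successful leaf $Y$, add one positive example from each $\sim_Y$-class that has one.

Let $T_0\subseteq T'\subseteq T$, and let $Y'$ explain $T'$. We claim that $Y'$ contains a successful leaf. Suppose that a node $Y\subseteq Y'$ is not successful. Its chosen conflict lies in $T'$, and so it is not a conflict for $Y'$. By Lemma 4.1, we have $|Y|<\ell$ and some child of $Y$ is contained in $Y'$. Descending from the root proves the claim.

It follows that $Y'$ explains $T$. Thus $T$ and $T'$ have the same explanations, and each minimal one is a successful leaf. For such a leaf $Y$, the same $\sim_Y$-classes contain positive examples of $T$ and of $T'$. Hence $H_{T'}=H_T$. ∎

### 4.2 Sample Size Bound

*Proof of Theorem 1.2.* Let $T$ be labelled by $[\![\varphi(\bar x;\bar v)]\!]^B$. By Lemma 2.1, the entries of $\bar v$ form an explanation. So a minimal explanation exists, and $H_T$ accepts all positive examples. It rejects all negative ones, because explanations have no conflicts.

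Now we argue as in [11]. Let $t\ge2\kappa$, and split $T$ into $2\kappa$ blocks of length at least $\lfloor t/2\kappa\rfloor$. By Lemma 4.2, $H_T=H_{T'}$ for some union $T'$ of $\kappa$ blocks. This hypothesis is consistent with the remaining examples, of which there are at least $t/4$.

For a fixed choice of $\kappa$ blocks, the remaining examples are independent of $H_{T'}$. So the probability that $H_{T'}$ has error above $\varepsilon$ and is consistent with them is at most $e^{-\varepsilon t/4}$. There are at most $4^\kappa$ choices. Hence $t\ge(4\kappa\ln4+4\ln(1/\delta))/\varepsilon$ examples suffice, which proves (1).

For (2), a local type can be computed with local access in time $(\log n+d)^{O(1)}$. So the search tree can be built in time $(\log n+d+t)^{O(1)}$. The minimal explanations are its inclusion-minimal successful leaves. We store them together with the local types that describe their positive classes. Evaluating (4.1) then takes $d^{O(1)}$ computations of local types. ∎

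## 5 Excluded Matrices

In this section we fix $\varphi$ and an arbitrary structure $B$. To lighten the notation, we write $z$ for an instance tuple.

### 5.1 Ranks

For a finite set $S$ of instances, let $F_S$ be the set of restrictions of concepts to $S$. For $g:S\to\{0,1\}$ and $z\in S$, let $g^z$ be $g$ with the value at $z$ flipped. Fix an integer $b\ge1$, and define
$$R_0:=F_S\times\{0,1\},$$
$$R_{j+1}:=\big\{(g,\beta)\in R_0\ \big|\ \text{at least $b$ instances $z\in S$ satisfy } g(z)=\beta\text{ and }(g^z,1-\beta)\in R_j\big\}.$$
By induction, $R_0\supseteq R_1\supseteq\cdots$. The *rank* $\operatorname{rk}_S(g,\beta)$ is the supremum of all $j$ with $(g,\beta)\in R_j$. It is $-1$ if $g\notin F_S$.

The *rank rule* classifies an instance $z$ as follows. If $z$ occurs in $T$, it copies the label. Otherwise, let $S$ consist of $z$ and the instances of $T$, and let $g_\beta$ extend the labelling $T$ by $z\mapsto\beta$. The rule predicts $1$ exactly if $\operatorname{rk}_S(g_1,1)>\operatorname{rk}_S(g_0,0)$.

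Let $C$ be the target. We also write $C$ for its restriction to $S$. If the rule errs on $z$ and $C(z)=\beta$, then $z$ does not occur in $T$ and
$$\operatorname{rk}_S(C^z,1-\beta)\ \ge\ \operatorname{rk}_S(C,\beta).\tag{5.1}$$

**Lemma 5.1.** *If all ranks are finite, then the rank rule has expected error at most $2(b-1)/(t+1)$.*

*Proof.* Fix a sequence of $t+1$ instances, and let $S$ be the set of its members. Predict the label at each position from the other $t$ examples. The positions at which the rule errs hold distinct instances, all satisfying (5.1) for this same $S$.

If $b$ of them had the label $\beta$, then the rank of $(C,\beta)$ would exceed itself. So there are at most $2(b-1)$ errors. For an independent sample, all $t+1$ positions have the same probability of an error. ∎

**Lemma 5.2.** *For all $b,J\ge1$ there is a first-order formula that defines the rank rule on every structure on which all ranks are less than $J$.*

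*Proof.* Write $\varphi^1:=\varphi$ and $\varphi^0:=\neg\varphi$. The set $S$ is defined by $\sigma(\bar z):=\mathrm{Pos}(\bar z)\vee\mathrm{Neg}(\bar z)\vee\bar z=\bar x$, and the members of $F_S$ are named by parameter tuples. Let $\operatorname{flip}(\bar y,\bar y',\bar z)$ say that, on $S$, the concepts of $\bar y$ and $\bar y'$ differ exactly at $\bar z$. Let $\operatorname{cons}(\bar y)$ say that $\bar y$ is consistent with $T$. Both are first-order. Let $\vartheta_{0,\beta}$ be true, and put
$$\vartheta_{j+1,\beta}(\bar x,\bar y):=\exists^{\ge b}\bar z\,\Big(\sigma(\bar z)\wedge\varphi^\beta(\bar z;\bar y)\wedge\exists\bar y'\big(\operatorname{flip}(\bar y,\bar y',\bar z)\wedge\vartheta_{j,1-\beta}(\bar x,\bar y')\big)\Big),$$
$$\alpha_{j,\beta}(\bar x):=\exists\bar y\,\big(\operatorname{cons}(\bar y)\wedge\varphi^\beta(\bar x;\bar y)\wedge\vartheta_{j,\beta}(\bar x,\bar y)\big).$$
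Then $\alpha_{j,\beta}$ expresses $\operatorname{rk}_S(g_\beta,\beta)\ge j$. The required formula is
$$\mathrm{Pos}(\bar x)\vee\Big(\neg\mathrm{Neg}(\bar x)\wedge\bigvee_{j<J}(\alpha_{j,1}\wedge\neg\alpha_{j,0})\Big).\qquad∎$$

### 5.2 Bounding the Rank

The alternating bit $\beta$ in the definition of ranks lets us choose the value of each instance that we flip. This is what the next lemma needs.

**Lemma 5.3.** *Let $M$ have size $m$ and VC dimension at most one, and let $b=2m$. If some rank is at least $2m$, then the matrix of $\varphi$ contains $M$.*

*Proof.* We first describe $M$ by a tree, following [5]. Fix a row $v_0$. For each column $e$, let $s(e):=M(v_0,e)$ and $A_e:=\{v\mid M(v,e)\ne s(e)\}$. No $A_e$ contains $v_0$, and no two columns are shattered. Hence any two of the sets $A_e$ are nested or disjoint.

List the columns by non-increasing $|A_e|$. Our tree has a root and one node for each column and each row. The parent of a column $e$ is the last earlier column $e'$ with $A_{e'}\supseteq A_e$. The parent of a row $v$ is the last column $e$ with $v\in A_e$. If there is no such column, the parent is the root. Rows are leaves. The sets containing a given row form a chain, and therefore
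$$M(v,e)\ne s(e)\iff e\text{ is an ancestor of }v.\tag{5.2}$$

Now let $(f,\beta_0)\in R_{2m}$ for some set $S$. A *move* goes from $(g,\beta)\in R_{j+1}$ to some $(g^z,1-\beta)\in R_j$, where $g(z)=\beta$ and $z$ has not been used by any earlier move. We assign pairs to the nodes from the top down, beginning with $(f,\beta_0)$ at the root. Suppose that the parent of a node has the pair $(g,\beta)$.

- For a row $v$, we make one move and call the resulting labelling $g_v$.
- For a column $e$, we make one move if $\beta=s(e)$ and two consecutive moves otherwise. We let $z_e$ be the instance flipped by the last of them.

There are at most $2m$ moves altogether. So each move starts from a pair in some $R_{j+1}$ with $j\ge0$, and one of its $b=2m$ candidate instances is still unused.

The instance $z_e$ had the value $s(e)$ when it was flipped, and it had not been flipped before. Thus $f(z_e)=s(e)$. The labelling $g_v$ differs from $f$ exactly at the instances used on the path from the root to $v$. By (5.2), $g_v(z_e)=M(v,e)$ for all $v$ and $e$. The instances $z_e$ are distinct. So are the labellings $g_v$, because each has an instance flipped only for it. ∎

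### 5.3 Confidence

Lemma 5.1 and Markov's inequality give a sample size linear in $1/\delta$. Bounded ranks have bounded witnesses, and this leads to a polylogarithmic dependence.

**Lemma 5.4.** *Suppose that $b=2m$, that all ranks are less than $2m$, and that the VC dimension is less than $m$. For $t\ge2$, with probability at least $1-\delta$, the rank rule has error $O_m(\log^2(t/\delta)/t)$.*

*Proof.* Let $w:=1+b+\dots+b^{2m}$. Consider a true inequality $\operatorname{rk}_S(g,\beta)\ge j$ with $j\ge0$, where $g$ is $C$ or $C^z$. Unfolding the definition of $R_j$ gives a tree of at most $w$ concepts. Let $W\subseteq S$ consist of the instances flipped in this tree, together with $z$ if $g=C^z$. Then $|W|\le w$. Let $A$ be the set of all instances outside $W$ on which one of these concepts differs from $C$.

We call $(W,A)$ a *witness* for the inequality. It is *valid in* a finite set $S'$ if $W\subseteq S'$ and $A\cap S'=\emptyset$. It is valid in $S$. Whenever it is valid in $S'$, the same tree proves the inequality for $S'$.

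Each set $A$ is a union of at most $w$ error sets of concepts, with at most $w$ points removed. By the Sauer–Shelah lemma, these sets and the singletons form a family of VC dimension $O_m(1)$. From now on, let $S$ be the set of instances of $T$. Call $T$ *typical* if every member of this family that misses $S$ has measure at most $\eta$. By Lemma 2.2, for a suitable $\eta=O_m(\log(t/\delta)/t)$, this has probability at least $1-\delta/2$.

For a label $\beta$ and $0\le j<2m$, let
$$L_{\beta,j}:=\{z\notin S\mid C(z)=\beta,\ \operatorname{rk}_{S\cup\{z\}}(C^z,1-\beta)\ge j\}.$$
Suppose that $T$ is typical and $j=\operatorname{rk}_S(C,\beta)$, and take a witness $(W,A)$ for this rank. It remains valid in $S\cup\{z\}$ unless $z\in A$. By (5.1), all misclassified instances with label $\beta$ lie in $L_{\beta,j}\cup A$, and $\mathcal D(A)\le\eta$. It remains to bound $\mathcal D(L_{\beta,j})$.

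*Claim.* Fix $\beta$, $j$ and an integer $s\ge1$. Let $\mathcal E$ be the event that $T$ is typical, that $\operatorname{rk}_S(C,\beta)=j$, and that $\mathcal D(L_{\beta,j})\ge2s\eta+2ws/t$. Then $\Pr(\mathcal E)\le(t+s+1)^b\,2^{-s}$.

*Proof.* For $z$ with $C(z)=\beta$, call a witness for $\operatorname{rk}(C^z,1-\beta)\ge j$ a *$z$-witness*. Given $T$, fix for each $z\in L_{\beta,j}$ a $z$-witness $(W_z,A_z)$ valid in $S\cup\{z\}$.

Draw $s$ further instances $z_1,\dots,z_s$. Call the outcome a *success* if $\mathcal E$ holds and each $z_i$ lies in $L_{\beta,j}$ and outside $A_{z_h}\cup\{z_h\}$ for all $h<i$. The excluded sets have total measure at most $2s\eta$, so
$$\Pr(\text{success})\ge\Pr(\mathcal E)\,(2ws/t)^s.\tag{5.3}$$

For an upper bound, condition on the multiset of all $t+s$ instances, and let $S^*$ be the underlying set. In a success, $K:=\{z_1,\dots,z_s\}$ consists of $s$ instances that occur only once, and $S=S^*\setminus K$. Since $\operatorname{rk}_S(C,\beta)=j$, the set
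$$Z:=\{z\in S\mid C(z)=\beta,\ \operatorname{rk}_S(C^z,1-\beta)\ge j\}$$
has fewer than $b$ elements. We show that $K$ can be recovered from $S^*$, $Z$ and $s$ numbers in $\{1,\dots,w\}$.

Suppose that a proper subset $K'\subset K$ has been recovered. Consider the $z$-witnesses with $z\notin Z$ that are valid in $S^*\setminus K'$. There is at least one. Indeed, let $i$ be least with $z_i\notin K'$. Then $z_i\notin Z$, $W_{z_i}\subseteq S\cup\{z_i\}$, and $A_{z_i}\cap S^*\subseteq\{z_1,\dots,z_{i-1}\}\subseteq K'$.

Among these witnesses, take one whose set $W$ comes first in a fixed order on the subsets of $S^*$. This set is determined by $S^*$, $Z$ and $K'$. It meets $K$, since otherwise the witness would be valid in $S$ and its instance $z$ would belong to $Z$. So one number in $\{1,\dots,w\}$ identifies a new element of $K$.

Hence there are at most $(t+s+1)^bw^s$ candidates for $K$. A given set of $s$ instances that occur once occupies the last $s$ positions with probability $\binom{t+s}{s}^{-1}\le(s/t)^s$. So $\Pr(\text{success})\le(t+s+1)^b(ws/t)^s$. Comparison with (5.3) proves the claim. ⌟

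Choose $s=O_m(\log(t/\delta))$ so that the bound of the claim is at most $\delta/(8m)$, and take a union bound over the $4m$ pairs $(\beta,j)$. With probability at least $1-\delta$, the sequence $T$ is typical and none of the events $\mathcal E$ occurs. The error is then at most $2(\eta+2s\eta+2ws/t)=O_m(\log^2(t/\delta)/t)$. ∎

*Proof of Theorem 1.4.* Let $b=2m$. By Lemma 5.3 all ranks are less than $2m$, so Lemma 5.2 gives one formula that defines the rank rule on the whole class. The VC dimension is less than $m$ by Section 2.1. The two bounds follow from Lemmas 5.1 and 5.4. ∎

### 5.4 Fixed-Point Logic

If we allow an unbounded number of rounds, bounded VC dimension is enough.

**Lemma 5.5.** *For every first-order $\varphi$ and every $h$, some formula of least fixed-point logic has expected error at most $4h/(t+1)$ on all structures on which $\varphi$ has VC dimension at most $h$.*

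*Proof.* Let $b=2h+1$. We use the density bound of [20]: a set $G\subseteq\{0,1\}^S$ of VC dimension at most $h$ contains at most $h|G|$ pairs of the form $\{g,g^z\}$.

Suppose that $R:=\bigcap_jR_j$ is nonempty, and let $G$ be its projection to $F_S$. As $R_0$ is finite, each $(g,\beta)\in R$ has at least $b$ instances $z$ with $g(z)=\beta$ and $(g^z,1-\beta)\in R$. Each pair $\{g,g^z\}$ is counted at most twice in this way. So $G$ contains at least $b|R|/2>h|G|$ such pairs, a contradiction. Thus all ranks are finite, and Lemma 5.1 gives the error bound.

Negating the recursion for $\vartheta_{j,\beta}$ gives a positive induction on pairs $(\bar y,\beta)$, in which a pair of rank $j$ enters at stage $j+1$. The bit $\beta$ is coded by the equality of two extra variables; one-element structures have a single concept and are handled separately. By the Stage Comparison Theorem [22], the relation "enters at an earlier stage than" is definable in least fixed-point logic. Hence so is the rank rule. ∎

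### 5.5 The Characterisations

*Proof of Theorem 1.5.* Clearly (1) implies (2), and (3) implies (1) by Theorem 1.4. If (3) fails, then $\mathcal M$ contains all the matrices of Lemma 3.2. No MSO formula then has worst-case expected error tending to zero, so (2) fails.

If some matrix is missing from $\mathcal M$, then the VC dimension is bounded and Lemma 5.5 applies. Markov's inequality gives the sample size $4h/(\varepsilon\delta)$. If no matrix is missing, then the VC dimension is unbounded and there is no learner of any kind. ∎

A class of structures is *stable* if every first-order formula excludes some threshold matrix on it. It is *monadically stable* if this remains true when finitely many unary relations are added in all possible ways. A *transduction* adds unary relations arbitrarily, defines new relations by fixed first-order formulas, and passes to an induced substructure.

*Proof of Corollary 1.6.* By Theorem 1.4, every first-order formula has a first-order learner on every stable class.

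Adler and Adler [2] show that nowhere dense classes are stable, and that on every other subgraph-closed class some formula has unbounded VC dimension. This proves (1).

For (2), a formula on a transduced class translates into a formula on unary expansions of graphs in $\mathcal K$, whose matrix contains the original one. So every class transducible from a monadically stable class is stable. If $\mathcal K$ is not monadically stable, then by the results of Baldwin and Shelah [3] the class of all finite linear orders is transducible from it. Hence so is the class of all finite cyclic orders, and Theorem 1.3(2) applies. ∎

## 6 Conclusions

On structures of small degree and on all stable classes, learning a first-order model is itself a first-order query. For hereditary families of concept classes, the only obstruction is the presence of all classes of VC dimension one. These classes are among the easiest for an algorithm to learn, yet a query without order, counting or recursion cannot learn them all.

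Our formulas are large, and we make no claim of practical efficiency. The converse in Theorem 1.5 concerns learners that see only the matrix of the model. Other relations in the background structure can help, as a linear order does.

Three questions remain open. Must the exponent $c$ in Theorem 1.2 grow with the quantifier rank? Can a first-order learner reach the sample size $O_m(\log(1/\delta)/\varepsilon)$ in Theorem 1.4? Finally, all our targets lie in the concept class. How much counting does a logic need in order to define agnostic learners?
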